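# Sharp Local Privacy Exponents for Input Perturbation: Interaction Helps Least Squares from Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the error of input perturbation can decrease as the local privacy parameter $\epsilon_0$ grows. For least squares in fixed dimension $d$, the optimal excess risk with one round of reports is
$$n^{-1/2}\exp\big(-\epsilon_0/\max\{2,d-2\}\big),$$
up to an arbitrarily small relative loss in the exponent and an additive term of order $1/n$. With sequential interaction it is $n^{-1/2}e^{-\epsilon_0/2}$, up to the same additive term and logarithmic factors. Thus interaction improves the exponent exactly when $d\ge5$.

For $d\ge4$, the budget at which one round reaches the trusted-database rate $O(1/n)$ is $(d/2-1)\log n$ to leading order. For the larger quadratic class of Fukuchi, Tran and Sakuma, it is $(d-1/2)\log n$. Our protocols give pure privacy for both the data and the model. Our lower bounds allow approximate local privacy and do not use model privacy.

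## 1 Introduction

A trusted database can perform differentially private empirical risk minimization (ERM) with excess risk $O(1/n)$ (Kifer et al., 2012; Bassily et al., 2014). If each contributor also requires a constant level of privacy against the database, the rate becomes $n^{-1/2}$ (Duchi et al., 2013).

Fukuchi, Tran and Sakuma (2017), henceforth FTS, proposed an intermediate goal. Each contributor sends one randomized report, and the published model keeps the rate $O(1/n)$. In exchange, the local parameter $\epsilon_0$ may grow with $n$. For quadratic losses they state that Gaussian noise achieves $\epsilon_0=O(\sqrt n)$.

That statement uses the Gaussian mechanism formula outside its range $\epsilon_0<1$. With noise of variance $\Theta(1/n)$, a half-space can have probability $1/2$ under one example and $e^{-\Omega(n)}$ under another. Hence $\epsilon_0=\Omega(n)$ whenever the additive privacy parameter is at most $1/4$.

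A logarithmic budget is easy to obtain: round the example to a grid of width $n^{-1/2}$ and apply randomized response with error probability $1/n$. Since $\epsilon_0$ is the logarithm of a likelihood ratio, the coefficient of $\log n$ decides which power of $n$ that ratio must reach. We find the optimal coefficient and, for least squares, the exponent of the whole trade-off.

**Table 1.** Leading term of the budget for excess risk $O(1/n)$, with fixed $d\ge4$. The last row allows logarithmic factors in the risk.

| Method | Interaction | Least squares | FTS quadratic class | Matching lower bound |
|---|---|---|---|---|
| Gaussian input perturbation | no | $\Omega(n)$ | $\Omega(n)$ | no |
| Rounding and randomized response | no | $\frac{d+3}2\log n$ | $(d+1)\log n$ | no |
| This paper | no | $\frac{d-2}2\log n$ | $(d-\frac12)\log n$ | yes |
| This paper | sequential | $\log n$ | not studied | yes |

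**Related Work.** Smith et al. (2017) solve least squares in one round by perturbing sufficient statistics. At constant $\epsilon_0$ and $d$, interaction does not improve their dependence on $n$. Dagan and Feldman (2020) show that interaction is necessary for other convex losses in high dimension. Chen et al. (2025) characterize private regression with ill-conditioned designs for $\epsilon_0\le1$.

For large $\epsilon_0$, Barnes et al. (2020) bound Fisher information, and Asi et al. (2022) find optimal unbiased mean estimators. The closest sharp exponent is that of Balle et al. (2019) for scalar summation with one shuffled message. The second row of Table 1 applies their randomizer to examples. Our Lemma 7 extends their idea of charging error to the input-independent part of a report, the *privacy blanket*. These results do not give the exponent $1/(d-2)$ or a separation for least squares.

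Our protocols use optimized unary encoding (Wang et al., 2017), the exponential mechanism (McSherry and Talwar, 2007) with the volume argument of Bassily et al. (2014), and recursive preconditioning (Kamath et al., 2019; Chen et al., 2025). The lower bound uses the classical $L^2$ smoothing of random projections (see Peres and Schlag, 2000).

**Our Contribution.** The hard instances have features near a hyperplane that is unknown when the reports are made. We prove that a private report carries little Fisher information about the offset of a random hyperplane. This gives the exponent $1/(d-2)$.

We attain this exponent with reports that the database decodes separately for each pair of models it compares. For the FTS class, we show that the budget for the linear term and the budget for the quadratic term must add. The remaining proofs are in the appendices.

## 2 Problem Definition and Preliminary

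Let $\mathcal W$ be the Euclidean unit ball of $\mathbb R^d$. We consider two classes of losses.

- **Least squares:** $\ell(w)=\frac12(x^Tw-y)^2$, with $\|x\|\le1$ and $|y|\le1$.
- **The FTS class:** $\ell(w)=\frac12(q^Tw)^2-p^Tw$, with $\|q\|,\|p\|\le1$.

Each of $n$ contributors holds one example, and $J(w)$ is the average loss. Throughout, $d\ge2$, $n\ge4$, $0<\epsilon\le1$ and $\epsilon_0\ge1$. Positive constants $c,C$ depend only on $d$ and on any subscripts. Put
$$k_d=\max\{2,d-2\}.$$

In a *one-round protocol*, contributor $i$ sends a report through a channel $K_i$, and the database computes a model from the reports. Channels may differ between contributors and may depend on public coins. In a *sequential protocol*, each contributor still reports once, but her channel may depend on earlier reports. Report spaces are standard Borel.

**Model privacy.** The model is $\epsilon$-private if replacing one example multiplies the probability of any set of outputs by at most $e^\epsilon$.

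**Data privacy.** The protocol is $(\epsilon_0,\delta_0)$-locally private if each channel satisfies $K_z(S)\le e^{\epsilon_0}K_{z'}(S)+\delta_0$ for all examples $z,z'$ and events $S$.

**Utility.** Let $w^*$ minimize $J$ on $\mathcal W$, and let $\mathcal E(w)=J(w)-J(w^*)$. The risk $\mathcal R$ of a protocol is the supremum over datasets of $\mathbb E\,\mathcal E(\hat w)$, where $\hat w$ is its output.

## 3 Multiscale Input Perturbation

### 3.1 Structure of the Loss

Up to a constant, $J(w)=\frac12w^THw-g^Tw$. Let $G=(H,g)$ and $\|u\|_H^2=u^THu$. Then
$$J(w)-J(w')=(w-w')^TG\binom{(w+w')/2}{-1},\qquad \mathcal E(w)\ge\tfrac12\|w-w^*\|_H^2.\tag{1}$$
For least squares, $G=\frac1n\sum_ix_i(x_i^T,y_i)$.

To compare models that differ in direction $v$, the database needs only $v^TG$. An example with large $|v^Tx|$ adds curvature in this direction, so a coarse description of it suffices. Fine descriptions are needed only near $v^Tx=0$. The directions in that hyperplane form a set of dimension $d-2$.

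### 3.2 The Method

Fix integers $b\ge2$ and $m\ge1$, and a noise rate $0<\beta\le2/3$. Put $\tau=b^{-m}$. For $0\le k\le m$, divide each facet of $[-1,1]^d$ into closed cubes of side $2b^{-k}$, called *cells of level $k$*. Breaking ties consistently, assign every boundary point a nested chain of cells containing it.

A *scale* is one of $1,\frac12,\frac14,\dots$, ending at the first value that is at most $\tau$. An *item* is a tuple $(Q,\tilde\theta,\sigma,\zeta)$ consisting of a cell of level at least one, a corner of that cell, a scale, and a vector in $\{\pm1\}^{d+1}$. Its matrix is
$$\Gamma(Q,\tilde\theta,\sigma,\zeta)=\frac{2m}{1-\beta}\,\sigma\,\tilde\theta\,\zeta^T.$$

**Algorithm 1 (contributor).** The input is $(x,y)$ with $\|x\|_\infty,|y|\le1$.

1. Form a set $N$ containing each item independently with probability $\beta$. If $x=0$, send $N$ and stop.
2. Put $r=\|x\|_\infty$ and $\theta=x/r$. Let $\sigma$ be the smallest scale that is at least $r$.
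3. Choose $k$ uniformly from $\{1,\dots,m\}$, and let $Q$ be the level-$k$ cell of $\theta$.
4. Independently draw a corner $\tilde\theta$ of $Q$ with mean $\theta$ and a sign vector $\zeta$ with mean $(r/\sigma)(x,y)$. Put $Y=(Q,\tilde\theta,\sigma,\zeta)$.
5. Send $M=N\cup\{Y\}$ or $M=N$, with equal probabilities.

For a unit vector $v$, call a level-$k$ cell $Q$ *split* if $k=0$, or if $k<m$ and $\min_{\theta\in Q}|v^T\theta|\le b^{-k}$. Call a cell *selected* if it is not split but its parent is. Ancestors of split cells are split, so each chain contains exactly one selected cell. This is a Whitney decomposition around $v^\perp$.

**Algorithm 2 (database).** The input is the reports $M_1,\dots,M_n$ and a parameter $\kappa>0$.

1. Let $\hat G_v=\frac1n\sum_i\sum_a\Gamma(a)$, where $a$ ranges over the items of $M_i$ whose cells are selected for $v$.
2. With $v=(w-w')/\|w-w'\|$, and with the term $w'=w$ equal to zero, let
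$$S(w)=\sup_{w'\in\mathcal W}(w-w')^T\hat G_v\binom{(w+w')/2}{-1}.$$
3. Sample $\hat w\in\mathcal W$ with density proportional to $e^{-\kappa S(w)}$.

As in FTS, model privacy relies on the database publishing only $\hat w$. Here the database also uses randomness of its own.

### 3.3 Privacy of the Method

**Lemma 1.** *The density of a report relative to the law of $N$ lies in $[\frac12,\frac12+\frac1{2\beta}]$. Hence Algorithm 1 is $(\log(1+1/\beta),0)$-locally private. With $\kappa=c_m\epsilon n$, the model is $\epsilon$-private.*

*Proof.* For an item $a$ and a set $T$, we have $\Pr[N\cup\{a\}=T]=\mathbf 1\{a\in T\}\Pr[N=T]/\beta$. This gives the density bound.

Couple neighboring datasets by using the same noise sets and the same reports for unchanged examples. At most two items differ, so $S$ changes by at most $C_m/n$ everywhere. The output density changes by a factor of at most $e^{2\kappa C_m/n}$. Averaging over the coupling proves the claim. ∎

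### 3.4 Utility Analysis

We measure the accuracy of the estimates by numbers $Z,Z'\ge0$ such that
$$\|v^T(\hat G_v-G)\|\le Z\|v\|_{H+\tau^2I}+Z'\quad\text{for all unit }v.\tag{2}$$

**Lemma 2.** *For any estimates satisfying (2), steps 2 and 3 of Algorithm 2 give expected excess risk at most $C(Z^2+\tau Z+Z'+1/\kappa)$.*

**Lemma 3.** *Run Algorithm 1 on independent, possibly random, examples, and put $G=(H,g)=\frac1n\sum_i\mathbb E\,x_i(x_i^T,y_i)$. Then (2) holds with*
$$\mathbb EZ^2\le\frac{C_m}n,\qquad \mathbb EZ'\le C_m\Big(b^d\sqrt{\beta\tau^{2-k_d}/n}+\frac1n\Big).$$

These lemmas yield our upper bounds.

**Theorem 1.** *Each of the following is achievable with $(\epsilon_0,0)$-local privacy and an $\epsilon$-private model.*

*(a) For least squares in one round and any $\eta\in(0,1)$,*
$$\mathcal R\le C_\eta\Big(\frac1{\epsilon n}+\frac{e^{-(1-\eta)\epsilon_0/k_d}}{\sqrt n}\Big).$$

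*(b) For the FTS class in one round, with $d\ge4$, $\epsilon_0=c_0\log n$, $c_0>d-\frac12$ and $n$ sufficiently large,*
$$\mathcal R\le C_{c_0}/(\epsilon n).$$

*(c) For least squares with a sequential protocol,*
$$\mathcal R\le C(\log n)^C\Big(\frac1{\epsilon n}+\frac{e^{-\epsilon_0/2}}{\sqrt n}\Big).$$

## 4 Limits of Input Perturbation

### 4.1 Information about a Hidden Hyperplane

Let $d\ge4$. Let $\pi$ be uniform on the unit ball $B\subset\mathbb R^{d-1}$. For a unit vector $v\in\mathbb R^{d-1}$, let $\pi_{v,s}$ be uniform on the section $\{\theta\in B:v^T\theta=s\}$. Given $0<t\le1/4$, $|s|\le1/4$ and $|\phi|\le1$, put
$$\pi^\phi_{v,s}=\tfrac{1+\phi}2\pi_{v,s+t}+\tfrac{1-\phi}2\pi_{v,s-t}.$$
Under this law, $|v^T\theta-s|=t$ and $\mathbb E\theta=(s+\phi t)v$.

Write $KP$ for the law of a report when the input has law $P$. Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance.

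**Definition 1.** A channel $K$ on $B$ is *$(L,\chi)$-flat* if there are a measure $\mu$ on reports and a function $f(o,\theta)\ge0$ such that
$$\sup_\theta f(o,\theta)\le L\inf_\theta f(o,\theta)\ \text{ for every }o,\qquad\int\|K_\theta-f(\cdot,\theta)\mu\|_1\,d\pi(\theta)\le\chi.$$

**Lemma 4.** *Let $K$ be $(L,\chi)$-flat, with $L\ge1$ and $\chi\le1$. For $v$ uniform on the sphere and $s$ independent and uniform on $[-\frac14,\frac14]$,*
$$\mathbb E_{v,s}\,h^2(K\pi^\phi_{v,s},K\pi^{-\phi}_{v,s})\le C\phi^2\big(t^2L^{2/(d-2)}+\chi\big).$$

The proof splits the likelihood of a report at frequency $R$. Low frequencies contribute Fisher information $O(R^2)$. After averaging over $v$, high frequencies contribute $O(LR^{4-d})$. These balance at $R=L^{1/(d-2)}$.

### 4.2 Lower Bounds

**Theorem 2.** *Every $(\epsilon_0,1/n)$-locally private protocol for least squares satisfies*
$$\mathcal R\ge c\,\frac{e^{-\epsilon_0/k_d}}{\sqrt n}-\frac Cn\quad\text{in one round},\qquad \mathcal R\ge c\,\frac{e^{-\epsilon_0/2}}{\sqrt n}-\frac Cn\quad\text{if sequential}.$$

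**Theorem 3.** *Let $d\ge4$ and $0<c_0<d-\frac12$. There is $\gamma>0$ such that, for all sufficiently large $n$, every one-round $(c_0\log n,1/n)$-locally private protocol for the FTS class has $\mathcal R\ge n^{-1+\gamma}$.*

For Theorem 3, we show that a report must locate $d-1$ coordinates of $p$, given $q$, with mean squared error about $1/n$. This uses $\frac{d+1}2\log n$ of the budget. After averaging over $p$, the channel on $q$ is flat with the remaining budget. Lemma 4 then requires another $\frac{d-2}2\log n$.

### 4.3 Balancing Local Privacy and Utility

Substituting $\epsilon_0=c_0\log n$ in the three theorems gives the thresholds.

**Corollary 1.** *Fix $d$ and $\epsilon$. In one round, the critical value of $c_0$ is $\max\{1,d/2-1\}$ for least squares and, when $d\ge4$, is $d-\frac12$ for the FTS class. Above it, risk $O(1/n)$ is achievable. Below it, the risk exceeds $1/n$ by a power of $n$.*

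For example, take $d\ge5$ and $\epsilon_0=\log n$. Sequential least squares achieves risk $\tilde O(1/n)$, whereas the optimal one-round risk is $n^{-1/2-1/(d-2)+o(1)}$.

## 5 Conclusion

We identified the optimal exponent of the trade-off between local privacy and utility for least squares. We also found the exact leading budget needed to retain the rate $O(1/n)$ for the FTS class when $d\ge4$. For least squares, requiring a single round worsens the exponent from dimension five onward.

The results concern fixed dimension, and we have not optimized the constants or the running time. The slack $\eta$ in Theorem 1(a) and the FTS threshold for $d\le3$ are not settled here.

## Appendix A. Notation and Standard Facts

For a finite signed measure, $\|\cdot\|_1$ is its total mass in absolute value. We write $\mathbf e_j$ for a coordinate vector and $\|\cdot\|_F$ for the Frobenius norm. We use three standard facts.

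**Fact 1** (Pollard, 1990, Sections 4 and 7). Let $X_1,\dots,X_n$ be independent. If a function class has envelope $F$ and its subgraphs have VC dimension at most $V$, then
$$\mathbb E\sup_f\Big|\sum_i\big(f(X_i)-\mathbb Ef(X_i)\big)\Big|^2\le C_V\sum_i\mathbb EF(X_i)^2,$$
subject to measurability. Our classes are semialgebraic, so that condition holds.

**Fact 2** (Bernstein's inequality and a union bound). Consider $T$ sums, each of independent centered terms bounded by $U$, and each of variance at most $V$. Their expected maximum absolute value is at most $C(\sqrt{V\log 2T}+U\log2T)$.

**Fact 3.** On finite measures, $h$ is a metric, $h^2$ is jointly convex, and $h^2(P,P')\le\|P-P'\|_1$. On probability measures, $h^2$ is subadditive over products and total variation is at most $h$. For probability measures and $a,a'>0$, expanding the square gives
$$h^2(aP,a'P')\ge\sqrt{aa'}\,h^2(P,P').\tag{3}$$
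For $P_\pm=\frac{1\pm\phi}2P+\frac{1\mp\phi}2P'$,
$$h^2(P_+,P_-)\le\phi^2\int\frac{(dP-dP')^2}{dP+dP'}\le2\phi^2h^2(P,P')\le4\phi^2.\tag{4}$$

## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** By (1),
$$\|w-w'\|_{H+\tau^2I}\le\sqrt{2\mathcal E(w)}+\sqrt{2\mathcal E(w')}+2\tau.$$
Put $\Lambda=C(Z^2+\tau Z+Z')$. By (2) and the inequality $2Z\sqrt{\mathcal E}\le\mathcal E/2+2Z^2$, the estimate of $J(w)-J(w')$ in step 2 has error at most $\frac12\mathcal E(w)+\frac12\mathcal E(w')+\Lambda$. Consequently,
$$\tfrac12\mathcal E(w)-\Lambda\le S(w)\le\tfrac32\mathcal E(w)+\Lambda.$$

Let $a=\Lambda+1/\kappa$. By convexity, contraction towards $w^*$ gives $\operatorname{vol}\{\mathcal E\le(j+1)a\}\le(j+1)^d\operatorname{vol}\{\mathcal E\le a\}$. For $j\ge7$, it follows that
$$\Pr[ja<\mathcal E(\hat w)\le(j+1)a]\le(j+1)^de^{-(j-7)/2}.$$
Summing gives $\mathbb E\,\mathcal E(\hat w)\le Ca$. ∎

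**Proof of Lemma 3.** Let $Q$ be a selected cell of level $k$. Its parent is split. Also, either $k=m$ or $|v^T\theta|>b^{-k}$ throughout $Q$. Thus, for all $\theta,\tilde\theta\in Q$,
$$|v^T\tilde\theta|\le Cb^{1-k},\qquad |v^T\tilde\theta|\le C(|v^T\theta|+\tau).\tag{5}$$
The part of the cube's boundary where $|v^T\theta|\le a$ has area at most $Ca$, because the cone over it lies in a slab of width $2a$ inside the cube. Comparing areas shows that at most $Cb^{k(d-2)+1}$ cells of level $k$ are selected.

Split $\hat G_v$ into the contribution of the sets $M_i\setminus N_i$, called the signal, and that of the sets $N_i$, called the noise.

*Signal.* Fix an example with $x\ne0$. The selected level is chosen with probability $1/m$. Given $Y$, the probability that $Y\in M\setminus N$ is $(1-\beta)/2$. Moreover, $\mathbb E[\sigma\tilde\theta\zeta^T]=x(x^T,y)$ at every level. Examples with $x=0$ contribute zero. Hence the signal has mean $G$ for every $v$.

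Let $A=H+\tau^2I$ and $v'=v/\|v\|_A$. For a fixed column $j$, consider
$$f_v=v'^T\Gamma(Y)\mathbf e_j\;\mathbf 1\{Y\in M\setminus N\text{ and its cell is selected for }v\}.$$
Since $\sigma\le2r+\tau$, (5) gives
$$|f_v|\le Cm\frac{|v^Tx|+\tau}{\|v\|_A}\le Cm(\|x\|_{A^{-1}}+1).$$
Also $\frac1n\sum_i\mathbb E\|x_i\|_{A^{-1}}^2=\operatorname{tr}(A^{-1}H)\le d$.

The condition $\min_Q|v^T\theta|\le b^{-k}$ says that some corner has $v^T\theta\le b^{-k}$ and some corner has $v^T\theta\ge-b^{-k}$. Membership in the subgraph of $f_v$ is therefore a Boolean combination of at most $C$ affine inequalities in $(v,v')$. Any $T$ affine functions on $\mathbb R^{2d}$ have at most $(CT)^{2d}$ sign patterns, so the subgraphs have VC dimension at most $C$. Fact 1, summed over the columns, gives $\mathbb EZ^2\le Cm^2/n$.

*Noise.* The symmetry $\zeta\mapsto-\zeta$ makes the noise centered at every level and scale. Fix a level $k$, a scale $\sigma$ and a column, and consider the corresponding part of $n\,v^T\hat G_v$.

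For $k=1$, bound the centered count of each item separately. There are at most $Cb^{d-1}$ items, so the expected supremum over $v$ is at most $Cm\sigma b^{d-1}\sqrt{n\beta}$.

For $k\ge2$, counting sign patterns shows that the set of selected level-$k$ cells takes at most $b^{Ck}$ values. Among the vectors $v$ giving one such set, the noise is linear in $v$. Choose from these vectors a basis of their span whose absolute determinant is at least half the supremum. By Cramer's rule, every one of these vectors has coefficients in $[-2,2]$ in that basis. At the cost of a factor $2d$, it therefore suffices to consider $b^{Ck}$ fixed vectors.

For each of them, the terms are bounded by $Cm\sigma b^{1-k}$. By the cell count, the variance is at most $Cm^2\sigma^2n\beta\,b^{k(d-4)+3}$. Fact 2 bounds the expected supremum by
$$Cm\sigma\Big(\sqrt{n\beta\,b^{k(d-4)+3}\,k\log b}+b^{1-k}k\log b\Big).$$
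We have $b^{k(d-4)}\le\tau^{2-k_d}$ and $b^{1-k}k\log b\le C$. The scales sum to at most two. Summing over scales, levels and columns and dividing by $n$ gives the bound on $\mathbb EZ'$. ∎

## Appendix C. Proof of Theorem 1

**Part (a).** Choose
$$m=\lceil d/\eta\rceil,\qquad \beta=(e^{\epsilon_0}-1)^{-1},\qquad b=\lceil e^{\epsilon_0/(mk_d)}\rceil.$$
Then $\tau$ is within a factor $2^m$ of $e^{-\epsilon_0/k_d}$. Thus $\beta\tau^{2-k_d}\le C_m\tau^2$ and $b^d\le Ce^{\eta\epsilon_0/k_d}$. Apply Lemmas 1–3.

**Part (b).** Fix $m$ with $d/m<c_0-d+\frac12$. Put $b=\lceil n^{1/(2m)}\rceil$ and $\beta=b^{-2d}\tau^{d-2}$, so that $2^{-m}n^{-1/2}\le\tau\le n^{-1/2}$.

Let $r=\|q\|_\infty$, attained at coordinate $j$. With probability $r^2$, the contributor sets $x=q/r$ and $y=p_jx_j$. Otherwise she sets $x=0$ and $y=0$. With $p'=p-yx$,
$$\mathbb E\big[x(x^T,y)+(0,p')\big]=(qq^T,p).$$
If $x\ne0$, then $p'_j=0$.

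She rounds $p'$ coordinatewise and without bias to neighboring points of the grid $\tau\mathbb Z^d\cap[-2,2]^d$. Let $\nu$ be the equal mixture of the uniform law on this grid and the uniform law on its points having a zero coordinate. With probability $1/n$, she replaces the rounded point by a sample from $\nu$. She sends the resulting point $\tilde p$ and the output of Algorithm 1 on $(x,y)$.

Consider the density of this report relative to $\nu\otimes\operatorname{Law}(N)$. By Lemma 1 it is at least $1/(2n)$. It is at most $C\tau^{-d}$ given $x=0$, and at most $C\tau^{1-d}/\beta$ given $x\ne0$. For large $n$, the likelihood ratio is therefore at most
$$Cn\,\tau^{3-2d}b^{2d}\le C_mn^{d-1/2+d/m}\le n^{c_0}.$$

The database adds $(0,\frac1n\sum_i\tilde p_i)$ to every $\hat G_v$. The sensitivity remains $C_m/n$, so the model is private.

Lemma 3 applies with $H=\frac1n\sum_iq_iq_i^T$ and gives $\mathbb EZ^2+\mathbb EZ'\le C_m/n$. There are three further errors.

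- The centered average of the $y_ix_i$ has expected squared $(H+\tau^2I)^{-1}$-norm at most $d/n$. Add this norm to $Z$.
- The average rounding error has expected norm at most $C\tau/\sqrt n$. Add this norm to $Z'$.
- The average replacement error has expected norm at most $C/n$. Add this norm to $Z'$.

Lemma 2 now gives the claim.

**Part (c).** Let $\lambda$ be the claimed bound, with sufficiently large constants. It suffices to achieve risk $O(\lambda)$, and we may assume $\lambda\le1$. Put $H_\lambda=H+\lambda I$.

Use $T=\lceil\log_2n\rceil+3$ rounds and $U=Td(d+1)$ groups, one for each round and matrix entry. Assign contributors to groups independently and uniformly. In each round the database announces a matrix $A\succeq\lambda I$, starting with $A=2I$.

A contributor in that round computes her assigned entry $a$ of $A^{-1/2}x(x^T,y)$, so $|a|\le\lambda^{-1/2}$. She rounds it without bias to adjacent points of $\{0,\pm1,\pm2,\pm4,\dots\}$, where the list ends at the first power of two that is at least $\lambda^{-1/2}$. This set has size $F=O(\log n)$. She reports the rounded value with probability
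$$\varrho=\frac{e^{\epsilon_0}-1}{e^{\epsilon_0}+F-1}\ge\frac cF,$$
and a uniform value otherwise. This is $(\epsilon_0,0)$-locally private. The report has mean $\varrho a$ and second moment at most $C(1+a^2+Fe^{-\epsilon_0}/\lambda)$.

The database adds Laplace noise of scale $4/(\epsilon\sqrt\lambda)$ to each group sum and multiplies by $U/(\varrho n)$. Call the resulting matrix $A^{-1/2}\hat G$. A contributor directly affects one sum, by at most $4/\sqrt\lambda$, and all later steps use only the noisy sums. Hence the model is $\epsilon$-private.

If $A\succeq H_\lambda$, every entry of $A^{-1/2}x_i(x_i^T,y_i)$ has average square over $i$ at most one. Apply Bernstein's inequality first to the group assignment, with $A=H_\lambda$. The resulting Frobenius bound on each group's sampling error holds simultaneously for all $A\succeq H_\lambda$. Next apply it to the reports, conditionally on the assignment and earlier rounds, and bound the Laplace tails. With probability at least $1-1/n$, every round with $A\succeq H_\lambda$ satisfies
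$$\|A^{-1/2}(\hat G-G)\|_F\le C'(\log n)^{C'}\Big(\sqrt{\frac{1+e^{-\epsilon_0}/\lambda}n}+\frac1{\epsilon n\sqrt\lambda}\Big)\le\frac{\sqrt\lambda}8.\tag{6}$$
Here $C'$ does not depend on the constants chosen in $\lambda$, which justifies the last inequality.

Let $\hat H$ be the symmetric part of the first $d$ columns of $\hat G$. The next matrix is $A'=\hat H+A/8+\lambda I$. If $A'\not\succeq\lambda I$, stop and output zero. Under (6), we have $-A/8\preceq\hat H-H\preceq A/8$, so
$$H_\lambda\preceq A'\preceq H_\lambda+A/4.$$
By induction, $H_\lambda\preceq A\preceq2H_\lambda$ in the last round. Its estimate satisfies (2) with $\hat G_v=\hat G$, $\tau=Z=\sqrt\lambda$ and $Z'=0$. Apply Lemma 2 with $\kappa=n$. The failure event adds $O(1/n)$. ∎

## Appendix D. Proof of Lemma 4

We first prove an inequality for a single likelihood.

**Lemma 5.** *Let $d\ge4$. Suppose $0<a\le f\le La$ on $B$ and $f=0$ outside $B$. Let $g_v(s)$ be the integral of $f$ over the hyperplane $v^T\theta=s$. For almost every $v$, the function $g_v$ has an absolutely continuous version, and*
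$$\mathbb E_v\int_{-1/2}^{1/2}\frac{g_v'(s)^2}{g_v(s)}\,ds\le CL^{2/(d-2)}\|f\|_1.$$

*Proof.* Fix a real even Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. For $R\ge1$, put $\psi_R(s)=R\psi(Rs)$. Write $g=g_v=g_1+g_2$, where $g_1=g*\psi_R$.

We have $\hat g(\omega)=\hat f(\omega v)$. Plancherel's theorem and polar coordinates in $\mathbb R^{d-1}$ give
$$\mathbb E_v\|g_2'\|_2^2\le C\int_{\|\xi\|\ge R}\|\xi\|^{4-d}|\hat f(\xi)|^2d\xi\le CR^{4-d}La\|f\|_1.\tag{7}$$
This also gives absolute continuity for almost every $v$.

Define
$$A(s)=\sup_{|z|\le1/R}|g_1''(s+z)|,\qquad M(s)=\sup_{z>0}\frac1z\int_{s-z}^{s+z}|g_2'|.$$
The function $s\mapsto\sup_{|z|\le1}|\psi''(s+z)|$ is integrable, so $\|A\|_1\le CR^2\|f\|_1$. The Hardy–Littlewood maximal inequality gives $\|M\|_2\le C\|g_2'\|_2$.

We now use nonnegativity, as in the proof of Glaeser's inequality. For $0<z\le1/R$,
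$$0\le g(s\pm z)\le g(s)\pm zg_1'(s)+z^2A(s)+zM(s).$$
Thus $|g_1'|\le g/z+zA+M$. On $[-\frac12,\frac12]$ we have $g\ge ca$, since the sections of $B$ there have volume at least $c$. Taking $z=\min\{1/R,\sqrt{g/A}\}$ yields
$$|g'|\le Rg+2\sqrt{gA}+M+|g_2'|,$$
and hence
$$\frac{g'^2}g\le C\Big(R^2g+A+\frac{M^2+g_2'^2}a\Big).$$
By (7), the expected integral is at most $C(R^2+LR^{4-d})\|f\|_1$. Choose $R=L^{1/(d-2)}$. ∎

**Proof of Lemma 4.** Take $f,\mu$ from Definition 1, and let $g_{o,v}$ be the section integral of $f(o,\cdot)$. If $\inf_\theta f(o,\theta)=0$, then $f(o,\cdot)$ vanishes and contributes nothing. Otherwise, Cauchy–Schwarz gives
$$\big(\sqrt{g_{o,v}(s+t)}-\sqrt{g_{o,v}(s-t)}\big)^2\le\frac t2\int_{s-t}^{s+t}\frac{g_{o,v}'^2}{g_{o,v}}.$$
Let $F_{v,s}$ be the measure $g_{o,v}(s)\mu(do)$. Since $\iint f\,d\pi\,d\mu\le2$, Lemma 5 gives
$$\mathbb E_{v,s}h^2(F_{v,s+t},F_{v,s-t})\le Ct^2L^{2/(d-2)}.$$

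Let $V(s)$ be the volume of the section at offset $s$. For every $v$, Fubini's theorem gives
$$\int\|V(s)K\pi_{v,s}-F_{v,s}\|_1\,ds\le C\chi.$$
Using the triangle inequality, (3) and $V(s\pm t)\ge c$, we obtain
$$\mathbb E_{v,s}h^2(K\pi_{v,s+t},K\pi_{v,s-t})\le C(t^2L^{2/(d-2)}+\chi).$$
Inequality (4) completes the proof. ∎

## Appendix E. Proof of Theorem 2

Let $K$ be $(\epsilon_0,\delta_0)$-locally private. Fix an input $z_0$, put $\mu=K_{z_0}$, and let $f(\cdot,z)$ be the density of the absolutely continuous part of $K_z$ with respect to $\mu$. Privacy shows that the singular part has mass at most $\delta_0$. Applying privacy outside a $\mu$-null set carrying the singular parts also gives
$$\int\big(f(o,z)-e^{\epsilon_0}f(o,z')\big)_+d\mu(o)\le\delta_0\quad\text{for all }z,z'.\tag{8}$$

**Lemma 6.** *If $0<\delta_0\le1/4$, every $(\epsilon_0,\delta_0)$-locally private channel on $B$ is $(e^{\epsilon_0},4\sqrt{\delta_0})$-flat.*

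*Proof.* Let $a(o)$ be a $\sqrt{\delta_0}$-quantile of $f(o,\theta)$ under $\pi$. Clip $f(o,\cdot)$ to $[a(o),e^{\epsilon_0}a(o)]$.

Average (8) over independent $z,z'\sim\pi$, retaining for each $o$ only those $z'$ with $f(o,z')\le a(o)$. This shows that the average mass removed is at most $\sqrt{\delta_0}$. The average mass added is at most $\sqrt{\delta_0}\int a\,d\mu\le2\sqrt{\delta_0}$, since $f\ge a$ with $\pi$-probability at least $1/2$. Finally, add the singular mass. ∎

**From population risk to empirical risk.** Draw the examples independently from a law $P$. Let $G_P=(H_P,g_P)$ and $\mathcal E_P$ be the population versions of $G$ and $\mathcal E$. Put $Z=\|H_P^{-1/2}(G-G_P)\|_F$, with the inverse taken on the range of $H_P$. Then $\mathbb EZ^2\le2d/n$. By (1), $\mathcal E_P(w)\le\mathcal E(w)+2Z\sqrt{\mathcal E_P(w)}$ for every $w$. Therefore
$$\mathbb E\,\mathcal E_P(\hat w)\le2\mathcal R+8d/n.$$
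Suppose two laws satisfy $\mathcal E_{P_+}(w)+\mathcal E_{P_-}(w)\ge\alpha$ for every $w$, and their transcripts have total variation at most $1/2$. Then one of the two expected population excess risks is at least $\alpha/4$, and so
$$\mathcal R\ge\alpha/8-4d/n.\tag{9}$$

**One round, $d\ge4$.** We may assume $n\ge16$ by enlarging $C$. Put $t^2=c_1n^{-1/2}e^{-\epsilon_0/(d-2)}$, with $c_1$ small. For $\omega=\pm1$, draw $y$ uniformly from $\{\pm1\}$, draw $\theta\sim\pi_{v,s}^{\omega yt}$, and set $x=(1,\theta)/2$.

The law of $x$ does not depend on $\omega$, and $\mathbb E[yx]=\omega t^2(0,v)/2$. Subtract from each population objective its value at zero. The two resulting objectives have a nonnegative sum. Objective $\omega$ takes the value $t^2/32-t^2/4\le-t^2/5$ at $w=\omega(-s,v)/2$. Thus we may take $\alpha=2t^2/5$.

Fix the public coins. Apply Lemmas 6 and 4 to each contributor and each value of $y$, and use Fact 3. Averaged over $v,s$, the squared Hellinger distance between the transcripts is at most
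$$Cnt^2\big(t^2e^{2\epsilon_0/(d-2)}+n^{-1/2}\big)\le C(c_1^2+c_1)\le\tfrac14.$$
Average also over the coins. For some fixed $v,s$, the transcripts, including the coins, have total variation at most $1/2$. Now apply (9).

**Sequential protocols.** Under $P_\omega$, let the example be $(\mathbf e_1,\omega)$ with probability $\alpha=c_1(ne^{\epsilon_0})^{-1/2}$, and $(0,0)$ otherwise. The two excess risks sum to at least $\alpha$.

For any private channel, let $f_0,f_1$ be the report densities of $(0,0)$ and $(\mathbf e_1,\omega)$ under a common dominating measure. Replacing $f_1$ by $\tilde f_1=\min\{f_1,e^{\epsilon_0}f_0\}$ removes mass at most $1/n$. Hence
$$h^2(KP_\omega,K_{(0,0)})\le\frac{2\alpha}n+2\alpha^2\int\frac{(\tilde f_1-f_0)^2}{f_0}\le\frac{2\alpha}n+2\alpha^2(e^{\epsilon_0}+1).$$
Thus $h^2(KP_+,KP_-)\le Cc_1/n$ after every history. Integrating out reports from last to first shows that the transcript affinity $1-h^2/2$ is at least $(1-Cc_1/n)^n$. For small $c_1$, (9) applies. This also proves the one-round bound for $d\le3$. ∎

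## Appendix F. Proof of Theorem 3

Let $n'=\lfloor n/(d+4)\rfloor$. The first $n'$ contributors hold
$$q_i=(1,\theta_i)/2,\qquad p_i=(0,\rho_i),$$
where $\theta_i\in B$, and the $\rho_i\sim\pi$ are independent of each other and of the $\theta_i$. Given a unit vector $v\in\mathbb R^{d-1}$ and $|s|<1$, put
$$u=\frac{(-s,v)}{\sqrt{1+s^2}},\qquad X(w_0)=\sum_{i\le n'}u^T(q_iq_i^Tw_0-p_i).$$
We first turn an optimizer into an estimator of $X$.

**Claim.** *Fix $v,s$. Suppose the $\theta_i$ are independent, $|v^T\theta_i-s|\le n^{-1/2}$, and $\|\mathbb E\theta_i-sv\|\le n^{-1/2}$. For $w_0\in\{0,\mathbf e_1/2\}$, one can estimate $X(w_0)$ from $v,s$, the public coins and the first $n'$ reports with expected absolute error at most $C(1+n\mathcal R)\log n$. The estimator does not depend on the laws of the $\theta_i$.*

*Proof.* Let $\Pi$ be the projection onto $u^\perp$. The number $q_i^Tw_0$ is a known constant $a\in\{0,\frac14\}$. Put $\bar g=n'a\,\Pi(1,sv)/2$. For each $\lambda\in[-2n',2n']$, simulate the remaining contributors with these examples:

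- For each vector $q$ in an orthonormal basis of $u^\perp$, use $n'$ copies of $(q,qq^Tw_0)$.
- Use $4n'$ copies of $(0,(\bar g+\lambda u)/(4n'))$.
- Give all others $(0,0)$.

Let $\hat w_\lambda$ be the protocol's output. Write $X=X(w_0)$ and $\Delta=w-w_0$. For this dataset,
$$n\big(J(w)-J(w_0)\big)=(X-\lambda)u^T\Delta+\xi^T\Delta+\frac{n'}2\|\Pi\Delta\|^2+\frac12\sum_{i\le n'}(q_i^T\Delta)^2,$$
where $\xi=\Pi\sum_{i\le n'}(aq_i-p_i)-\bar g$. The assumptions give $\mathbb E\|\xi\|^2\le Cn$.

At one of $\Delta=\pm u/2$, the right side is at most $1-|X-\lambda|/2$. Whenever $(X-\lambda)u^T\Delta\ge0$, it is at least $-\|\xi\|^2/(2n')$.

Answer "$X>\lambda$" exactly when $u^T(\hat w_\lambda-w_0)<0$. Conditionally on the examples, the last two bounds imply
$$|X-\lambda|\Pr[\text{wrong answer at }\lambda]\le T:=2n\mathcal R+2+\|\xi\|^2/n'.$$
Let $\hat X$ be $-2n'$ plus the measure of the set of $\lambda$ receiving the answer "$X>\lambda$". Since $|X|\le2n'$, the error is at most the measure of the set of wrong answers. Its conditional expectation is at most
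$$\int_{-2n'}^{2n'}\min\{1,T/|X-\lambda|\}\,d\lambda\le2+2T\log(4n').$$
Take the expectation over the examples. ∎

Next we show that accuracy about $\rho$ limits what a report can reveal about $\theta$.

**Lemma 7.** *Let $K$ be an $(\epsilon_0,\delta_0)$-locally private channel on $B\times B$. Draw $\theta,\rho\sim\pi$ and a uniform unit vector $v$ independently. Put $s=v^T\theta$ and draw $o\sim K_{\theta,\rho}$. For an estimator $\hat\rho(o,\theta)$, let*
$$V(v,s)=\mathbb E\big[(v^T(\rho-\hat\rho))^2\mid v,s\big].$$
*If $\mathbb E\sqrt V\le\sigma$ with $\sigma>0$, then for every $\chi\in(0,1)$ the channel $\bar K_\theta=\int K_{\theta,\rho}\,d\pi(\rho)$ is*
$$\big(1+e^{\epsilon_0}\sigma^{d+1}\chi^{-d},\ C(\chi+\delta_0)\big)\text{-flat}.$$

*Proof.* Take $f,\mu$ as in (8). Let $a(o)$ be a median of $f(o,\theta,\rho)$ under $\pi\otimes\pi$. Averaging (8) as in Lemma 6 shows that replacing $K$ by $\min\{f,e^{\epsilon_0}a\}\mu$ removes average mass at most $3\delta_0$.

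For each $o$, there is a set $\Theta_o$ with $\pi(\Theta_o)\ge1/3$ such that, for each $\theta\in\Theta_o$, at least a quarter of the $\rho$ satisfy $f\ge a(o)$. The variable $v^T\rho$ has bounded density. Hence, for $\theta\in\Theta_o$ and every $v$,
$$\int(v^T(\rho-\hat\rho))^2f(o,\theta,\rho)\,d\pi(\rho)\ge c\,a(o).$$
The event $V\le36\sigma^2$ has probability at least $5/6$. For each fixed $o$, its intersection with $\{\theta\in\Theta_o\}$ therefore has probability at least $1/6$. It follows that
$$36\sigma^2\ge\mathbb E\big[V\,\mathbf 1\{V\le36\sigma^2\}\big]\ge\frac c6\int a\,d\mu.\tag{10}$$

Since $v$ is independent of $(\theta,\rho,o)$, we also have $\mathbb E\|\rho-\hat\rho\|\le C\,\mathbb E|v^T(\rho-\hat\rho)|\le C\sigma$. Define
$$f_1(o,\theta)=\int\min\{f,e^{\epsilon_0}a(o)\}\,\mathbf 1\{\|\rho-\hat\rho\|\le\sigma/\chi\}\,d\pi(\rho).$$
By Markov's inequality, $f_1\mu$ is within average $L^1$ distance $C\chi+3\delta_0$ of $\bar K$. By the volume of a ball, $f_1\le e^{\epsilon_0}a(\sigma/\chi)^{d-1}$.

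Finally, add $\chi a(o)/\sigma^2$ to $f_1$. By (10), this adds mass at most $C\chi$. The resulting function has the required ratio between its supremum and infimum. ∎

**Proof of Theorem 3.** Suppose $\mathcal R<n^{-1+\gamma}$, where $\gamma\in(0,1/4)$ will be chosen below. Put $\chi=n^{-5\gamma}$.

*Step 1: most averaged channels are flat.* Draw $(v,s)$ as in Lemma 7, and then draw the $\theta_i\sim\pi_{v,s}$ independently. The Claim with $w_0=0$ gives an estimator of $\sum_iv^T\rho_i$ with expected error at most $Cn^\gamma\log n$.

Let $\hat\rho_i$ be the conditional mean of $\rho_i$ given the public coins, $\theta_i$ and report $i$. Then $\sum_iv^T\hat\rho_i$ is the conditional mean of $\sum_iv^T\rho_i$ given $v,s$, the coins, all the $\theta_i$ and the first $n'$ reports. By Jensen's inequality, its expected error is at most twice that of any estimator using this information. Therefore
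$$\mathbb E|W|\le Cn^\gamma\log n,\qquad W=\sum_{i\le n'}v^T(\rho_i-\hat\rho_i).$$

Condition on the coins and $v,s$. The summands of $W$ are independent, centered and bounded by two. Let their variances be $V_i$, with sum $\Sigma^2$. Then $\mathbb EW^4\le3\Sigma^4+4\Sigma^2$, and Hölder's inequality gives $\Sigma\le1+3\,\mathbb E|W|$. Removing the conditioning, we obtain
$$\frac1{n'}\sum_i\mathbb E\sqrt{V_i}\le\frac{\mathbb E\Sigma}{\sqrt{n'}}\le Cn^{\gamma-1/2}\log n.$$

Choose $i\le n'$ uniformly. For large $n$, Markov's inequality gives $\mathbb E_{v,s}\sqrt{V_i}\le n^{7\gamma-1/2}$ with probability at least $1-\chi$ over $i$ and the coins. On this event, Lemma 7 shows that $\bar K_i$ is $(L,C(\chi+1/n))$-flat, where
$$L=1+n^{c_0-(d+1)/2+(12d+7)\gamma}.$$
Since $c_0-\frac{d+1}2<\frac{d-2}2$, we can fix $\gamma<1/5$ so small that $L^{2/(d-2)}\le n^{1-5\gamma}$ for large $n$.

*Step 2: a contradiction.* Now draw $v,s$ as in Lemma 4. Put $t=n^{-1/2}$ and $\phi=n^{2\gamma-1/2}$. Under hypothesis $\omega=\pm1$, draw the $\theta_i\sim\pi_{v,s}^{\omega\phi}$ independently.

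Apply Lemma 4 to the flat channels and (4) to the others. The squared Hellinger distance between the two laws of $v,s$, the coins and the first $n'$ reports is at most
$$Cn\phi^2\big(t^2L^{2/(d-2)}+\chi+1/n\big)\le Cn^{-\gamma}.$$
Thus every test of $\omega$ has average error tending to $1/2$.

On the other hand,
$$X(\mathbf e_1/2)-X(0)=\frac1{8\sqrt{1+s^2}}\sum_{i\le n'}(v^T\theta_i-s).$$
Given $v,s$, this has variance at most one, and its mean has sign $\omega$ and magnitude at least $cn^{2\gamma}$. The Claim estimates it with expected error at most $Cn^\gamma\log n$. The sign of that estimate therefore equals $\omega$ with probability tending to one, a contradiction. ∎
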